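# Space Bounds for Adaptive Sub-Sampling: Frequency Moments with Limited Rounds, Passes or Re-Reads

Claude

*Autonomous unpublished manuscript*

**Abstract** The frequency moment $F_k$ of a stream over a universe of size $m$ can be estimated from $O(m^{1-1/k})$ of its elements. Choosing these elements adaptively does not reduce their number. We show that it does reduce the space. For a fixed integer $k\ge2$, constant accuracy, $O(m^{1-1/k})$ reads and $1\le r\le m^{1/k}$, the optimal space with $r$ rounds of adaptivity, or with $r$ skipping passes, is $\tilde\Theta(m^{1-1/k}/r)$.

Our main lower bound allows random access and unlimited adaptivity. It assumes that, on a uniformly random stream, the expected number of reads that return to an earlier position is at most $c\,m^{1-1/k}/\log m$. For $k\ge3$, such an algorithm with $T$ reads and $S$ bits needs $TS=\Omega(m^{3/2-2/k}/\log m)$. Within this class, and at the optimal number of reads, $F_2$ can be estimated in polylogarithmic space and no higher moment can. Under the same kind of restriction, finding one $k$-collision in a random function with the optimal number of queries requires polynomial space for $k\ge 3$. Removing the restriction on re-reads remains open.

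**Keywords** data streams, frequency moments, adaptive sampling, time-space tradeoffs

## 1 Introduction

When a data set is too large to read in full, its statistics have to be computed from a sample, and the sample may itself be too large to store. McGregor, Pavan, Tirthapura and Woodruff [19] studied these two constraints together. They estimate $F_k$ from a Bernoulli sample of rate $p$ in space $\tilde O(p^{-1}m^{1-2/k})$. At the lowest feasible rate, on a stream of length $m$, this is as large as the sample. They asked whether a sampler that consults the state of the algorithm can do better, and in which models adaptivity is useful.

If space is free, adaptivity does not help with symmetric functions [5]. We show that with limited space it helps by a polynomial factor. We determine this factor at the optimal sample size for up to $m^{1/k}$ rounds or passes. We also prove a limit that no amount of adaptivity overcomes unless much of the sample is read again.

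### 1.1 Problem Setting

The input is a stream $P=\langle a_1,\dots,a_n\rangle$ of known length, with items $a_i\in[m]$. Item $v$ has frequency $f_v$, and $F_k=\sum_v f_v^k$ for a fixed integer $k\ge2$. An algorithm pays for each position that it *reads* and skips the others for free. We use three measures of its access pattern.

- It has $r$ **rounds** if its reads fall into $r$ consecutive phases, and the sequence of positions in a phase is fixed by the coins and the configuration at the start of that phase. Positions may come in any order and may repeat.
- It has $r$ **passes** if its sequence of positions consists of at most $r$ non-decreasing runs. Each skip may depend on everything read so far.
- A **re-read** is a read of a position that has been read before.

Bernoulli sampling has one round, one pass and no re-reads. The other regimes apply when the stream is stored or can be regenerated. Throughout, $T_k=m^{1-1/k}$. For constant accuracy and $n=m$, the optimal number of reads is $\Theta(T_k)$.

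### 1.2 Our Results

The upper bounds hold for every stream and need no random oracle. The lower bounds hold already for $n=m$ and factor-2 approximation.

1. **Rounds and Passes:** For constant accuracy, $O(T_k)$ reads and $1\le r\le m^{1/k}$, the optimal space is $\tilde\Theta(T_k/r)$, both with $r$ rounds and with $r$ passes. At $r=m^{1/k}$ this is $m^{1-2/k}$, so the factor $1/p$ of [19] disappears. The algorithm is in Section 3 and the lower bound is in Section 4.
2. **Unlimited Adaptivity:** Let $k\ge3$. An algorithm with at most $cT_k/\log m$ expected re-reads on a uniformly random stream needs $TS=\Omega(m^{3/2-2/k}/\log m)$. With $O(T_k)$ reads, the optimal space in this class lies between $\tilde\Omega(m^{1/2-1/k})$ and $\tilde O(m^{1-2/k})$, whereas for $k=2$ it is polylogarithmic. This is proved in Section 5.
3. **Multicollisions:** Let $k\ge3$. Finding $k$ positions with the same item in a uniformly random stream, with $O(T_k)$ reads and at most $cT_k/\log m$ expected re-reads, requires $\Omega(m^{1/2-1/k}/\log m)$ bits. This is also in Section 5.

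With no restriction on its access pattern, our algorithm achieves $TS=\tilde O(m^{2-3/k})$ for $S\le m^{1-2/k}$. For $n=m$, the tradeoff of [19] is $TS=\tilde O(m^{2-2/k})$.

### 1.3 Related Work

Skipping in streams was studied by Bhattacharyya et al. [8]. Our hard inputs come from the needle problem of Andoni et al. [3]. Lovett and Zhang [17] proved a nearly tight lower bound for it, which shows that the tradeoff of [19] is nearly optimal for Bernoulli sampling. Their bound also covers algorithms with no re-reads, because on an i.i.d. input these see an i.i.d. stream. It does not give our bounds for algorithms that choose which positions to revisit.

The search pattern of our algorithm comes from cryptanalysis. It is the parallel collision search of van Oorschot and Wiener [21], followed by verification of the candidates. Joux and Lucks [15] used this pattern for multicollisions in random functions. Dinur et al. [12] used it, and nested variants, to find one heavy item in a nearly uniform distribution.

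Beame et al. [6] applied collision search to worst-case element distinctness using a random oracle. Chen et al. [10] removed the oracle, and Lyu and Zhu [18] simplified and extended their analysis. We use the hash family of [10,18], together with the observation of [18] that only constantly many branches need to be examined. We need collision probabilities to within $1\pm\varepsilon$, so we give a full analysis. Estimating $F_k$ from items sampled in proportion to $f_v^2$ follows [20].

Section 4 groups positions by the time segments that read them, as in lower bounds for branching programs [1,2,7]. Programs with few repeated reads are a classical model [16]. Section 5 uses information complexity [4,14], and its conflicts resemble the intersection queries of [22].

Dinur [11] proved tight tradeoffs for finding *many* collisions. He also gave evidence that unrestricted tradeoffs for related problems with short outputs would require a breakthrough. Hao, Huang and Liu [13] obtained a tradeoff for a nested collision problem with short output, and noted that their method does not reach 3-collisions. We know of no earlier space lower bound for a single classical 3-collision in a model that permits collision search.

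## 2 Notation and Preliminaries

Logarithms are binary and constants may depend on $k$. The notation $\tilde O$ hides factors polynomial in $\log(mn)$ and $1/\varepsilon$.

In the lower bounds, $n=m$ is large and $S\ge\log m$. For each setting of its coins, an algorithm runs for $T$ steps on a state of $S$ bits. The step number and the state, together called the *configuration*, determine which position is read, if any. With the item read they determine the next state. The final state determines the output. Coins and computation are free.

Let $\mathcal D_0$ be the uniform distribution on $[m]^m$. To sample from $\mathcal D_1$, choose a uniform *needle* $v\in[m]$, sample from $\mathcal D_0$, and replace each entry by $v$ independently with probability
$$q=30k/T_k .$$
Under $\mathcal D_0$ we have $\mathbb E F_k\le k^km$, so $F_k\le50k^km$ with probability at least $0.98$. Under $\mathcal D_1$ we have $F_k\ge(15k)^km>200k^km$ with probability at least $0.98$. Suppose an algorithm estimates $F_k$ within a factor 2 with probability $2/3$, and say that it *accepts* if its estimate is at most $100k^km$. Then
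$$\Pr_{\mathcal D_0}[\text{accept}]-\Pr_{\mathcal D_1}[\text{accept}]\ge1/4. \tag{1}$$

The Hellinger distance is given by $h^2(P,P')=\frac12\sum(\sqrt P-\sqrt{P'})^2$. Total variation distance is at most $\sqrt2\,h$, and $h^2$ is at most the Kullback–Leibler divergence. We need the following result of Jayram [14], in the form used in [9].

**Fact 1** *Let $(P_A)_{A\subseteq[j]}$ be probability distributions such that $h(P_A,P_{A'})$ depends only on $A\cap A'$ and $A\cup A'$. Then $h^2(P_\emptyset,P_{[j]})\le C\sum_g h^2(P_\emptyset,P_{\{g\}})$ for an absolute constant $C$.*

## 3 Frequency Moments

This section gives the algorithm. Put $M=2m^{1-2/k}$.

**Theorem 1** *For $k\ge2$ and every integer $B\ge2$, $F_k$ can be estimated within $1\pm\varepsilon$ with probability $9/10$ using*
$$\mathrm{poly}(1/\varepsilon)\cdot T_k\max(1,M/B)$$
*adaptive reads, $\tilde O(1)$ time per read and $\tilde O(B)$ space, including stored random bits. If $B\ge M$, the algorithm uses $\mathrm{poly}(1/\varepsilon)(T_k/B+\log m)$ rounds and passes, and its expected number of re-reads on $\mathcal D_0$ is at most $\mathrm{poly}(1/\varepsilon)\,M(1+T_k/B)$.*

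Pad the stream with new distinct items until $n$ is a power of two. This adds a known amount to $F_k$ and at most doubles $F_2$ and $F_k$, so accuracy $\varepsilon/2$ on the padded stream suffices. Let $\mu_v=f_v/n$, $\kappa=\sum_v\mu_v^2$ and $\nu=(\sum_v\mu_v^k)^{1/k}$. Hölder's inequality, applied before padding, gives
$$\kappa\le M\nu^2,\qquad 1/\nu\le\min(n,2T_k).$$

The idea is to let each item choose the next position to be read. Two sequences of reads that meet the same item then stay together, so their last items reveal the collision. A collision occurs at $v$ with probability proportional to $\mu_v^2$. Independent samples supply the remaining factor $\mu_v^{k-2}$.

### 3.1 The Algorithm

Let $\gamma$ be a small constant times $\varepsilon$, and let $w=5\log n$. Let $h_1,h_2,\dots$ be independent hash functions on items, each $4w$-wise independent. The value $h_i(u)$ is $\bot$ with probability $1/2$ and is otherwise a uniform position.

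A *$j$-walk* starts at a uniform position. After reading item $u$, it moves to $h_i(u)$ for the least $i\le j$ with $h_i(u)\ne\bot$. If there is no such $i$, it ends. Two walks *merge at $v$* if both are finite and $v$ is the first item they share.

For $L=2^j$, the procedure $\mathrm{Collect}(N,L)$ draws new hash functions and runs $N$ $j$-walks in parallel from independent starts. It discards walks longer than $\lceil L/\gamma\rceil$ and stores the start, length and last item of the others. Whenever exactly two of these have the same last item, it runs them again with their ends aligned to find where they merge. It returns the set $H$ of these merge items. We defer the proof of the next lemma to Section 3.2.

**Lemma 1** *Suppose $n\ge1/\gamma$, $NL\max_v\mu_v\le4\gamma$ and $NL^2\kappa\le4\gamma$. Then for $u\ne v$,*
$$\Pr[v\in H]=(1\pm O(\gamma))\tbinom N2L^2\mu_v^2,\qquad \Pr[u,v\in H]=O(N^4L^4\mu_u^2\mu_v^2).$$

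---
**Algorithm 1:** $F_k(P)$

For $t=1,2,4,\dots$ up to $\min(n,2T_k)$:

1. If $t<1/\gamma$, make $\lceil t^k/\gamma^2\rceil$ trials of reading $k$ uniform positions. Let $X_t$ be the fraction of trials in which all $k$ items agree, and go to line 4.
2. Put $\theta=\gamma t\sqrt{\min(1,B/M)}$. Let $L\ge1$ be the least power of two with $BL\ge\theta$, and let $N=\max(2,\lceil\theta/L\rceil)$.
3. Let $X_t$ be the average of $\lceil(t/(\gamma NL))^2\rceil$ independent *batches*. A batch computes $H=\mathrm{Collect}(N,L)$. Then, for $i=3,\dots,k$, it reads one uniform position from each of $t$ equal intervals of $[n]$ and counts the occurrences $g^{(i)}_v$ of each $v\in H$. Its value is
$$X=\frac1{\binom N2L^2}\sum_{v\in H}\ \prod_{i=3}^k\frac{g_v^{(i)}}t .$$
4. If $X_t\ge(4t)^{-k}$, return $n^kX_t$.

---

**Lemma 2** *If $t\le1/\nu$, then $\mathbb E(X_t-\nu^k)^2=O(\gamma^2\nu^kt^{-k})$.*

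*Proof* For line 1 this is immediate, so let $t\ge1/\gamma$. We have $\theta\le NL$, $N\le B$ and $\kappa\le\max_v\mu_v\le1/t$. If $L=1$, then $N\le3\gamma t$. If $L>1$, then $L<2\theta/B$, so $NL\le3\gamma t$ and $NL^2\kappa\le4\theta^2M/(Bt^2)\le4\gamma^2$. Lemma 1 applies in both cases.

The counts satisfy $\mathbb Eg_v=t\mu_v$ and $\mathbb Eg_v^2\le2t\mu_v$, and $\mathbb Eg_ug_v\le t^2\mu_u\mu_v$ for $u\neq v$. Hence $\mathbb EX=(1\pm O(\gamma))\nu^k$ and
$$\mathbb EX^2=O\Big(\frac{\nu^k}{(NL)^2t^{k-2}}+\nu^{2k}\Big)=O\Big(\frac{\nu^k}{t^k}\cdot\frac{t^2}{(NL)^2}\Big).$$
Averaging the batches gives the claim. □

*Proof of Theorem 1* Call $t\le1/\nu$ bad if $|X_t-\nu^k|>\frac\varepsilon2(8t)^{-k}$. By Lemma 2 this has probability $O((\gamma/\varepsilon)^2(\nu t)^k)$, and these probabilities sum to at most $1/10$.

Suppose no $t$ is bad. The largest power of two $t\le1/\nu$ has $\nu^k>(2t)^{-k}$, so the algorithm stops there or earlier. When it stops, $\nu^k\ge(4t)^{-k}-(8t)^{-k}\ge(8t)^{-k}$. The relative error is therefore at most $\varepsilon/2$.

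A batch makes $O(t)$ reads in $\tilde O(B)$ space, and there are $O(\gamma^{-4}\max(1,M/B))$ batches for each $t$. Advancing all walks by one step takes one round, which is one pass after sorting the positions. So a batch takes $O(L/\gamma)$ rounds and passes, where $L\le1+2t/B$. Summing over $t$ gives the stated bounds. Re-reads are counted at the end of Section 3.2. □

### 3.2 Proof of Lemma 1

Consider a list of $j$-walks with independent starts, and order their steps walk by walk. A step is a *repeat* if its item occurred at an earlier step. It is *fresh* if no earlier step of its own walk is a repeat. After a repeat, every later step of that walk is a repeat. So the fresh steps are the non-repeats together with the first repeat of each walk.

For $j\ge1$, a $j$-walk is a concatenation of $(j-1)$-walks, its *pieces*, joined by moves of $h_j$. The single step of a 0-walk is *tame*. A step of a $j$-walk is tame if it lies in one of the first $w$ pieces and is tame in that piece.

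**A coupling.** Take at most four $j$-walks and fix $h_1,\dots,h_{j-1}$. Go through the walks in order, evaluating $h_j$ at the end of each of the first $w$ pieces. Leave a walk when it ends, when a piece is infinite, or when the next argument has already been used. At most $4w$ distinct arguments are used, so the answers are independent. Supply all missing answers from independent coins.

This gives uniform positions $x_{i,s}$ and variables $G_i$ with $\Pr[G_i=g]=2^{-g}$ for $g\ge1$. They are independent of each other and of $h_1,\dots,h_{j-1}$, and they have the following property.

(∗) Suppose the first $s\le w$ pieces of walk $i$ are finite and none ends in a repeat. Then they start at $x_{i,1},\dots,x_{i,s}$. There is another piece exactly when $G_i>s$, and it starts at $x_{i,s+1}$.

By (∗), the probability $e_j$ that a $j$-walk has a fresh step that is not tame satisfies $e_j\le2^{-w}+2e_{j-1}$, with $e_0=0$. Since $2^j\le n$, we get $e_j\le n^{-4}$. This is at most any product of four nonzero values $\mu_v$.

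An *ideal $j$-walk* reads independent uniform positions, and its length is geometric on $\{1,2,\dots\}$ with mean $2^j$. It is a concatenation of $G$ independent ideal $(j-1)$-walks, where $G$ is distributed as $G_i$.

**Lemma 3** *Take a list of at most four $j$-walks. For $e=1,\dots,d$, with $d\le4$, specify a walk and a set of positions of density $\rho_e$. Count the $d$-tuples of distinct fresh tame steps whose $e$-th member lies in the specified walk and reads from the specified set. The expected count is at most the expected number of such tuples of distinct steps, fresh or not, in independent ideal walks. The latter is $O(2^{jd}\prod_e\rho_e)$, and it equals $2^{jd}\prod_e\rho_e$ if the specified walks are distinct.*

*Proof* We use induction on $j$, the case $j=0$ being clear. By (∗), each member of a tuple lies in the $(j-1)$-walk from some $x_{i,s}$ with $s\le G_i$. At most four pieces are involved. In the list consisting of these pieces alone, the members are still distinct, fresh and tame.

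Apply the induction hypothesis to each choice of pieces, multiply by the probability that their indices satisfy $s\le G_i$, and sum. The result is at most the count for ideal $j$-walks. Finally, the $d$-th factorial moment of a geometric variable of mean $2^j$ is at most $d!\,2^{jd}$. □

Now fix $v$ with $\mu_v>0$. In a list of at most four $j$-walks,
$$\Pr[\text{the first two merge at }v\text{ and a later one has a repeat}]=O(8^j\mu_v^3+16^j\mu_v^2\kappa). \tag{2}$$
Indeed, this event gives distinct fresh steps with items $v,v,v$, or with items $v,v,u,u$ for some $u\ne v$. Lemma 3 and the bound on $e_j$ then apply.

Let $p_j$ be the probability that two $j$-walks merge at $v$. Lemma 3 gives $p_j\le4^j\mu_v^2+2n^{-4}$.

For a lower bound, consider the $(j-1)$-walks from $x_{1,s}$ for $s\le G_1$ and from $x_{2,s'}$ for $s'\le G_2$. The expected number of pairs $(s,s')$ that merge at $v$ is $4p_{j-1}$. Call such a pair *clean* if every other walk in this collection is finite and shares no item with any other member.

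At most one pair is clean. If one is, and $G_1,G_2\le w$, then (∗) shows that the two $j$-walks merge at $v$. By (2) and the bounded moments of $G_i$, the expected number of merging pairs that are not clean is $O(8^j\mu_v^3+16^j\mu_v^2\kappa)$. Thus
$$p_j\ge4p_{j-1}-O(8^j\mu_v^3+16^j\mu_v^2\kappa).$$
Divide by $4^j$ and sum, starting from $p_0=\mu_v^2$. For $L=2^j$ we obtain
$$p_j\ge L^2\mu_v^2\big(1-O(L\mu_v+L^2\kappa)\big).$$

A pair that merges at $v$ can fail to contribute to $H$ in two ways. First, one of its walks may be too long. Then the pair has at least $L/\gamma$ fresh steps besides the two that read $v$. By Lemma 3 with $d=3$ and Markov's inequality, this has probability $O(\gamma L^2\mu_v^2)$. Second, a third walk may have the same last item. Summing (2) over the $N$ choices bounds this by $O(\gamma L^2\mu_v^2)$ as well.

At most one pair contributes $v$, so the first claim of Lemma 1 follows. If $u,v\in H$, two pairs with no common item contribute them. This gives fresh steps with items $u,u,v,v$, and Lemma 3 proves the second claim. □

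**Re-reads.** Let $B\ge M$, and let $T$ be the bound on the number of reads. By Lemma 3, a batch has $O(t^2\kappa)$ walks containing a repeat, in expectation. Each accounts for $O(L/\gamma)$ reads, including the second runs.

Any other read is a re-read only if its position was read before the current call of Collect, or before the current sample, began. There are at most $T$ such positions. By Lemma 3 with $d=1$, these contribute $O(T^2/n)$ re-reads in total, in expectation.

On $\mathcal D_0$ we have $\mathbb E\kappa=O(1/m)$, and $T_k^2/m=M/2$. Summing over the batches gives the last bound in Theorem 1.

## 4 Rounds and Passes

We now show that Theorem 1 uses its rounds and passes optimally.

**Theorem 2** *Let $k\ge2$, $n=m$ and $x\ge2$. Suppose an algorithm estimates $F_k$ within a factor 2 with probability $2/3$, using at most $xT_k$ reads and $S\ge\log m$ bits. With $r$ rounds it has $rS\ge T_k/2^{O(x\log x)}$. With $r$ passes it has $rS=\Omega(T_k/x^6)$.*

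**Corollary 1** *Fix $k\ge2$ and $\varepsilon\le1/2$, let $n=m$, and allow $CT_k$ reads for a sufficiently large constant $C$. For $1\le r\le m^{1/k}$, the optimal space for estimating $F_k$ within $1\pm\varepsilon$ is $\tilde\Theta(T_k/r)$, both with $r$ rounds and with $r$ passes.*

*Proof* The lower bound is Theorem 2. If $r$ exceeds a large multiple of $\log m$, apply Theorem 1 with $B=\Theta(T_k/r)$ and $B\ge M$. Otherwise take $B=\lceil2T_k\rceil$. Then $L=1$ for every $t$, so all positions can be drawn in advance, read in one pass and stored. □

In the next lemma, $\mathcal D_0$ and $\mathcal D_1$ may have any number of coordinates.

**Lemma 4** *Let $E=E_1\cap\dots\cap E_R$, where $E_i$ depends only on a set $V_i$ of at most $d$ coordinates. Suppose $\lambda\ge\max(1,qRd)$ and $R\ge100\lambda^2$. Let $W=\lceil100\lambda\rceil$, or $W=1$ if the sets $V_i$ are disjoint. Put $\Delta=10^{-9}/(q\lambda^2R^W)$. If $\Pr_{\mathcal D_0}[E]\ge2^{-\Delta}$, then $\Pr_{\mathcal D_1}[E]\ge0.9\Pr_{\mathcal D_0}[E]$.*

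*Proof* Ignore the coordinates outside $\bigcup_i V_i$. The *type* of a coordinate $z$ is $\{i:z\in V_i\}$, and the coordinates of one type form a *class*. Let $Z$ be the set of replaced coordinates, and put $D=1/(100qR^W)$. By first-moment bounds, each of the following fails with probability at most $1/100$:

- $|Z|\le100\lambda$.
- No $V_i$ contains two members of $Z$.
- Every member of $Z$ has a type of size at most $W$.
- No member of $Z$ lies in a class of size less than $D$ whose type has size at most $W$.

Condition on all four, and on the classes $C_1,\dots,C_j$ that $Z$ meets. Then $Z$ consists of one independent uniform coordinate from each of these classes, and their types are disjoint.

Let $\omega$ be the entries outside these classes. Given $\omega$, the event $E$ is a product of events on $C_1,\dots,C_j$. Define
$$\phi_g(\omega,v)=\frac m{|C_g|}\sum_{z\in C_g}\Pr_{\mathcal D_0}[a_z=v\mid E,\omega].$$
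The conditional probability of $E$ under $\mathcal D_1$, divided by $\Pr_{\mathcal D_0}[E]$, equals
$$\mathbb E_{\omega\mid E}\,\mathbb E_v\prod_g\phi_g\ \ge\ 1-\sum_g\mathbb E_{\omega\mid E}\,\mathbb E_v(1-\phi_g)_+ .$$

Conditioned on $E$, the entropy of the entries in $C_g$ given $\omega$ is at least $|C_g|\log m-\Delta$. By subadditivity of entropy and Pinsker's inequality, each term of the sum is at most $\sqrt{\Delta/D}$. So the sum is at most $100\lambda\sqrt{\Delta/D}<0.05$. The lemma follows because $0.96\cdot0.95>0.9$. □

*Proof of Theorem 2* Fix coins for which (1) holds, and pad the algorithm to $T=\lceil xT_k\rceil$ steps. Put $\lambda=3qT$, $R=\lceil100\lambda^2\rceil$ and $d=\lceil(T+1)/R\rceil$. We may assume $R<T$, since otherwise $x=\Omega(T_k)$ and the claims are trivial. Then $qRd\le\lambda$ and $\log T=O(\log m)$.

We give each input a label of $O(rRS)$ bits that determines the output, so that Lemma 4 applies to the set of inputs with any one label. Suppose there were at most $2^{\Delta-4}$ labels. Those of probability below $2^{-\Delta}$ under $\mathcal D_0$ would have total probability at most $1/16$. Hence
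$$\Pr_{\mathcal D_1}[\text{accept}]\ge0.9\big(\Pr_{\mathcal D_0}[\text{accept}]-1/16\big),$$
contradicting (1). So $rRS=\Omega(\Delta)$, which gives both bounds.

*Case I: rounds.* Cut time into $R$ segments of at most $d$ steps. The label records the configuration at the start of each round and at the end of each segment. It fixes the whole sequence of positions. Let $E_i$ say that segment $i$, started from its recorded configuration and given the entries at these positions, passes through all its recorded configurations. The inputs with this label are exactly $\bigcap_iE_i$, and Lemma 4 applies with $W=O(x)$.

*Case II: passes.* Sort the distinct positions read, and cut $[n]$ after every $d$-th one. This gives at most $R$ blocks, and the algorithm visits each at most $r$ times. The label records the cuts, the block and starting configuration of each visit, and the final state.

Let $E_i$ say that every recorded visit to block $i$ stays in that block until it reaches the next recorded configuration. It also requires these visits to read exactly $d$ distinct positions, including the right endpoint, or fewer than $d$ for the last block. The inputs with this label are again $\bigcap_iE_i$.

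Each $E_i$ is decided by a decision tree that reads at most $d$ distinct positions of block $i$. Pad each tree to $d$ answers. The entries of the stream are i.i.d. under $\mathcal D_0$, and under $\mathcal D_1$ given $v$. So the answers of all the trees together are distributed as $\mathcal D_0$ or $\mathcal D_1$ respectively. Lemma 4 applies to the answers with $W=1$. □

## 5 Unlimited Adaptivity

Theorem 2 says nothing once the number of rounds approaches the number of reads, and for $k=2$ polylogarithmic space then suffices. The main theorem of this section shows that higher moments behave differently when re-reads are few.

**Theorem 3** *For each $k\ge3$ there is $c>0$ with the following property. Let $n=m$, and suppose an algorithm estimates $F_k$ within a factor 2 with probability $2/3$, using $T$ arbitrary adaptive reads and $S\ge\log m$ bits. If its expected number of re-reads on $\mathcal D_0$ is at most $cT_k/\log m$, then*
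$$TS=\Omega\big(m^{3/2-2/k}/\log m\big).$$

For constant $\varepsilon$ and $B=\lceil M\log^2m\rceil$, Algorithm 1 makes $O(T_k)$ reads and $o(T_k/\log m)$ expected re-reads, for every $k\ge2$. So this class of algorithms achieves space $\tilde O(m^{1-2/k})$, which is polylogarithmic for $F_2$.

We first describe the intuition. Give a short window of time around each copy of the needle to a separate player. If the players could simulate their windows independently, little communication would be needed and the needle would stay hidden. The obstacle is that two players may read the same position, and holding the same needle may cause them to do so. Collision search works in exactly this way.

However, such a conflict involves only two players. We show that it is about as likely when all players hold the needle as when only those two do. Two copies of an item in two windows of length $\sqrt m$ are an ordinary event under $\mathcal D_0$. So the number of re-reads under $\mathcal D_0$ controls the probability of a conflict.

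To state the key lemma, we generate the input during the run. Given $Y\in[m]^T$, answer a first read at step $\tau$ with $Y_\tau$, and answer re-reads consistently. Uniform $Y$ gives the run on $\mathcal D_0$. In the *$j$-needle run*, we also choose a uniform $v$ and set $Y_\tau=v$ on a uniform set of $j$ steps. Taking $j\sim\mathrm{Bin}(T,q)$ gives the run on $\mathcal D_1$.

**Lemma 5** *Let $\ell=\lceil\sqrt m\rceil$ divide $T\le m^2$, and let $Q$ be the expected number of re-reads on $\mathcal D_0$. Suppose $j\ge1$, $0<\eta<1$ and*
$$jQ\log m\le\eta^3T,\qquad j^2S\sqrt m\log m\le\eta T,\qquad jS\le\eta^2\sqrt m. \tag{3}$$
*Then the pair (output, $v$) in the $j$-needle run is within total variation distance $O(\eta)$ of the pair formed by the output on $\mathcal D_0$ and an independent uniform item. The implied constant is absolute.*

*Proof of Theorem 3* Fix a small constant $\eta$. Suppose $TS\le c'm^{3/2-2/k}/\log m$ for a small constant $c'$. Inequality (1) forces $qT\ge1/4$, so padding $T$ to a multiple of $\ell$ at most doubles it.

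With probability at least $0.9$, the number of needle steps satisfies $j\le10qT$. For such $j$,
$$\frac{jQ\log m}T=O(c),\qquad \frac{j^2S\sqrt m\log m}T=O(c'),\qquad jS=o(\sqrt m).$$
So (3) holds when $c$ and $c'$ are small enough. The case $j=0$ is the run on $\mathcal D_0$. By Lemma 5, the left side of (1) is at most $0.1+O(\eta)<1/4$, a contradiction. □

**Corollary 2** *For constants $k\ge3$ and $x\ge1$ there is $c>0$ with the following property. Suppose an algorithm makes at most $xT_k$ reads on $\mathcal D_0$, with at most $cT_k/\log m$ re-reads in expectation. If it outputs $k$ distinct positions holding the same item with probability at least $1/2$, then it uses $\Omega(m^{1/2-1/k}/\log m)$ bits.*

*Proof* Append $k$ steps that read the output positions, and output their common item instead. This costs $O(\log m)$ bits and at most $k$ re-reads. Pad so that $T=\Theta(T_k)$ and $\ell$ divides $T$.

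On success, $Y$ equals the output on some set of $k$ steps. Summing over these sets and over the item gives
$$\Pr[\text{success}]\le\binom Tk m^{1-k}\,\Pr[\text{output}=v\text{ in the $k$-needle run}].$$
The coefficient is $O(1)$. Fix a small constant $\eta$. If $c$ is small and $S$ is below a small multiple of $m^{1/2-1/k}/\log m$, then (3) holds with $j=k$. The right side is then $O(\eta+1/m)<1/2$, a contradiction. □

### 5.1 The Protocol

The $j$ needle steps lie in distinct *windows*, the consecutive intervals of $\ell$ steps, except with probability $j^2\ell/T=O(\eta)$. We assume that they do. Put $s=\lceil jS/\eta^2\rceil$, so that $s\le\ell$ by (3).

We generate the needle steps as follows. Choose $j$ distinct windows uniformly, and number them in order of time. In window $g$, *mark* a uniform set $U_g$ of $s$ steps, and choose $z_g\in U_g$ uniformly.

Player $g$ has input $x_g=(x_\tau)_{\tau\in U_g}\in[m]^s$. The public randomness $\Gamma$ consists of the algorithm's coins, the chosen windows, the sets $U_g$ and a uniform table $b\in[m]^n$. In the *true run*, a first read of position $y$ at step $\tau$ returns $x_\tau$ if $\tau$ is marked, and $b_y$ otherwise. Re-reads are answered consistently.

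For $A\subseteq[j]$, let $P_A$ be the distribution in which $v$ is uniform, $x_{z_g}=v$ for $g\in A$, and all other inputs are independent and uniform. We say that the players in $A$ are *planted*. Under $P_{[j]}$ the true run is the $j$-needle run. Under $P_\emptyset$ it is the run on $\mathcal D_0$, and it is independent of the windows and marks.

The players try to simulate the true run. Steps outside the chosen windows are *public*. A position becomes *known*, together with its value, when a public step reads it.

1. Player $g$ simulates window $g$ alone. For a position that is known, or that she has already read, she uses its existing value. Any other position $y$ that she reads is *new to her*. If the current step $\tau$ is marked, she *claims* $y$ and gives it the value $x_\tau$. Otherwise she gives it the value $b_y$. At the end of the window she broadcasts the state.
2. Suppose a public step reads a position $y$ that is not known. If $y$ has been claimed, its earliest claimant *announces* her index, the step and the value. Otherwise the value is $b_y$.
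3. The protocol *aborts* once there have been more than $jS/\log m$ announcements.

The transcript $\Pi$ can be written in $O(jS)$ bits. For fixed $\Gamma$, each player's messages and silences depend only on her input and the earlier transcript. So the inputs that produce a given $\Pi$ form a product set.

Players $g$ and $h$ *conflict* if some position is new to both and is claimed by at least one of them. A *link* is a pair of steps of the true run consisting of the first read of a position and a re-read of it. There is one link for each re-read.

**Lemma 6** *The simulation agrees with the true run until the first conflict or abort. If there is a conflict, then the true run has a link between the windows of two conflicting players, at a position that is new to both and is claimed at one end of the link.*

*Proof* Known positions, and positions already read by the current player, are answered consistently. A position that has never been read is answered as in the true run. Any other position has been read only in earlier chosen windows, and was new to each of their players. In the absence of a conflict, either nobody claims it and its value is $b_y$, or a single player has read it and now announces its value. This proves the first statement.

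Suppose the first conflict arises when player $h$ reads $y$. If she claims $y$, take the link from the first read of $y$ to this step. Otherwise an earlier player claimed $y$. That player was the only earlier reader, since there was no earlier conflict. Take the link from her claim to this step. □

Under $P_\emptyset$, two given distinct windows are both chosen with probability at most $(j\ell/T)^2$. A given step of a chosen window is marked with probability $s/\ell$. By Lemma 6 and (3),
$$P_\emptyset[\text{conflict}]\le\beta,\qquad\text{where }\ \beta:=\frac{2Qj^2s\ell}{T^2}=O\Big(\frac{\eta^2}{\log^2m}\Big). \tag{4}$$
Without a conflict, each announcement comes from a link whose first step is marked. The expected number of such links is $Qjs/T$. By Markov's inequality and (3),
$$P_\emptyset[\text{abort}]\le\beta+\frac{Qs\log m}{TS}=O(\eta). \tag{5}$$

### 5.2 Proof of Lemma 5

Let $\Xi$ consist of $\Gamma$, $\Pi$, all the steps $z_g$, and the inputs $x_\tau$ with $\tau\in U_g$ and $\tau<z_g$, for every $g$. Under $P_\emptyset$, the players' inputs are independent given $\Xi$. Define
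$$\phi_g(\Xi,v)=m\,P_\emptyset[x_{z_g}=v\mid\Xi].$$
The density of $P_A$ with respect to $P_\emptyset$ is $\prod_{g\in A}m\mathbf 1[x_{z_g}=v]$. This has two consequences.

- The marginal of $(\Xi,v)$ under $P_A$ has density $\prod_{g\in A}\phi_g$.
- Given $(\Xi,v)$, the inputs are independent under $P_A$, and the law of $x_g$ depends on $A$ only through whether $g\in A$.

**Lemma 7** *The marginals of $(\Xi,v)$ under $P_\emptyset$ and $P_{[j]}$ are at total variation distance $O(\eta)$. Moreover, $P_\emptyset[\text{some }\phi_g<1/4]=O(\eta^2)$.*

*Proof* In this proof, distances refer to the marginals of $(\Xi,v)$ and entropies refer to $P_\emptyset$. By the chain rule and conditional independence,
$$\sum_gD_{\mathrm{KL}}(P_{\{g\}}\|P_\emptyset)=\sum_g\big(\log m-H(x_{z_g}\mid\Xi)\big)=\frac{I(x_1,\dots,x_j;\Pi\mid\Gamma)}s=O(\eta^2).$$
Hence $\sum_gh^2(P_\emptyset,P_{\{g\}})=\frac12\sum_g\mathbb E_\emptyset(1-\sqrt{\phi_g})^2=O(\eta^2)$. The second statement follows from Markov's inequality. The product form of the densities gives the hypothesis of Fact 1, which proves the first. □

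**Lemma 8** $P_{[j]}[\text{conflict}]=O(\eta)$.

*Proof* Write $\beta(\Xi)=P_\emptyset[\text{conflict}\mid\Xi]$. Let $\mathcal G$ be the event that $\beta(\Xi)\le1/8$ and every $\phi_g\ge1/4$. By (4) and Lemma 7, $P_\emptyset[\mathcal G]\ge1-O(\eta^2)$.

Call $x_g$ *risky* if $P_\emptyset[\text{conflict}\mid\Xi,x_g]>1/4$. Given $(\Xi,v)$, let $r_g$ be the probability that a planted $x_g$ is risky. Let $c_{gh}$ be the probability that planted inputs $x_g,x_h$ conflict and neither is risky. This is well defined, because $\Xi,x_g,x_h$ determine whether $g$ and $h$ conflict.

Under $P_{[j]}$, the conditional probability of a conflict is at most $\min(1,\sum_gr_g+\sum_{g<h}c_{gh})$. By Lemma 7 it suffices to prove
$$\mathbb E_\emptyset\Big[\mathbf 1_{\mathcal G}\Big(\sum_gr_g+\sum_{g<h}c_{gh}\Big)\Big]=O(\eta). \tag{6}$$

*Step 1: risky inputs.* Fix $\Xi$ with $\beta(\Xi)\le1/8$, and let $I$ be the indicator of a conflict. Under $P_\emptyset$ the inputs are independent, so the functions $\mathbb E[I\mid x_g]-\mathbb EI$ are projections of $I$ onto orthogonal subspaces. Therefore
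$$\sum_g\mathrm{Var}\,\mathbb E[I\mid x_g]\le\mathrm{Var}\,I\le\beta(\Xi).$$
Chebyshev's inequality gives $\sum_gP_\emptyset[x_g\text{ risky}\mid\Xi]\le64\beta(\Xi)$. Also $\mathbb E_v[\phi_gr_g]=P_\emptyset[x_g\text{ risky}\mid\Xi]$. Since $\phi_g\ge1/4$ on $\mathcal G$, the first sum in (6) contributes at most $256\beta$.

*Step 2: isolating one pair.* Since $\phi_g\phi_h\ge1/16$ on $\mathcal G$,
$$\mathbb E_\emptyset[\mathbf 1_{\mathcal G}c_{gh}]\le16\,P_{\{g,h\}}[g,h\text{ conflict and neither is risky}].$$
Fix $\Xi,v,x_g,x_h$ in the event on the right. The other inputs have their unplanted laws. As $x_g$ is not risky, a conflict not involving $h$ has probability at most $1/4$. Likewise, a conflict not involving $g$ has probability at most $1/4$. So with probability at least $1/2$, the only conflicting pair is $\{g,h\}$. In that case Lemma 6 gives a link between windows $g$ and $h$ with a claim at one end.

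This claim is not made at step $z_g$. Indeed, $\Xi$ determines whether player $g$ claims a position at $z_g$, and which one. If that position were new to $h$, then $\Xi$ and $x_h$ alone would force a conflict, and $x_h$ would be risky. By symmetry, the claim is not made at $z_h$.

Let $\mathcal L_{gh}$ be the event that the true run has a link between windows $g$ and $h$ with an end in $(U_g\cup U_h)\setminus\{z_g,z_h\}$. We have shown that
$$\mathbb E_\emptyset[\mathbf 1_{\mathcal G}c_{gh}]\le32\,P_{\{g,h\}}[\mathcal L_{gh}]. \tag{7}$$

*Step 3: two needles look like an ordinary collision.* The event $\mathcal L_{gh}$ concerns only the true run and the marks. So we may generate that run from a sequence $Y$, as in Lemma 5. Fix the windows. Under $P_{\{g,h\}}$, the sequence $Y$ is uniform subject to $Y_{z_g}=Y_{z_h}$. Given $z_g$ and $z_h$, the other marks are independent of $Y$. If $X_{gh}$ counts the links between the two windows, then
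$$P_{\{g,h\}}[\mathcal L_{gh}]\le\mathbb E_{\{g,h\}}\min(1,2sX_{gh}/\ell).$$

Let $K$ count the pairs $(\tau,\tau')$ with $\tau$ in window $g$, $\tau'$ in window $h$ and $Y_\tau=Y_{\tau'}$. After averaging over $z_g$ and $z_h$, the law of $Y$ has density $Km/\ell^2\le\min(K,m)$ with respect to the uniform law.

Put $u=\lceil\log m\rceil$. If $K>u^2$, then by König's theorem the bipartite graph of equal pairs has a matching of size $u$ or a vertex of degree at least $u$. For uniform $Y$, this has probability at most
$$\frac{(\ell^2/m)^u+2\ell(\ell/m)^u}{u!}=m^{-\omega(1)}.$$
Hence
$$P_{\{g,h\}}[\mathcal L_{gh}]\le u^2\,\frac{2s}\ell\,\mathbb E_\emptyset X_{gh}+m^{-\omega(1)}.$$

Averaging over the windows gives $\sum_{g<h}\mathbb E_\emptyset X_{gh}\le Q(j\ell/T)^2$. By (7) and (4), the second sum in (6) contributes $O(u^2\beta)+j^2m^{-\omega(1)}$. This is $O(\eta)$, since (3) implies $j\le T\le m^2$ and $\eta\ge1/T$. □

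We can now finish the proof of Lemma 5. The variable $\Xi$ determines whether the protocol aborts and, if it does not, the simulated output. By (5) and Lemma 7, an abort has probability $O(\eta)$ under both $P_\emptyset$ and $P_{[j]}$. By (4) and Lemma 8, so does a conflict.

By Lemma 6, the true and simulated outputs therefore agree with probability $1-O(\eta)$ under both distributions. Lemma 7 compares the simulated outputs jointly with $v$, and under $P_\emptyset$ the item $v$ is independent of everything else. □

## 6 Conclusion

At the optimal sample size, $r\le m^{1/k}$ rounds or passes divide the space needed for $F_k$ by $r$, up to logarithmic factors, and by no more. With unlimited adaptivity and few re-reads, the second moment is the only integer moment $k\ge2$ that can be estimated at this sample size in polylogarithmic space. Three questions remain.

- Theorem 3 and Corollary 2 need the bound on re-reads, because our protocol publishes each claimed position that a public step revisits. Does $F_3$ require polynomial space with $O(m^{2/3})$ reads and no other restriction?
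- With $O(T_k)$ reads and few re-reads, our space bounds are $\tilde\Omega(m^{1/2-1/k})$ and $\tilde O(m^{1-2/k})$. We expect the upper bound to be correct.
- What is the optimal tradeoff between passes and space when the number of reads is polynomially larger than $T_k$?

## References

1. Ajtai, M.: Determinism versus nondeterminism for linear time RAMs with memory restrictions. Journal of Computer and System Sciences **65**(1) (2002)
2. Alon, N., Maass, W.: Meanders and their applications in lower bounds arguments. Journal of Computer and System Sciences **37**(2) (1988)
3. Andoni, A., McGregor, A., Onak, K., Panigrahy, R.: Better bounds for frequency moments in random-order streams. arXiv:0808.2222 (2008)
4. Bar-Yossef, Z., Jayram, T.S., Kumar, R., Sivakumar, D.: An information statistics approach to data stream and communication complexity. Journal of Computer and System Sciences **68**(4) (2004)
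5. Bar-Yossef, Z., Kumar, R., Sivakumar, D.: Sampling algorithms: lower bounds and applications. In: Proc. STOC (2001)
6. Beame, P., Clifford, R., Machmouchi, W.: Element distinctness, frequency moments, and sliding windows. In: Proc. FOCS (2013)
7. Beame, P., Saks, M., Sun, X., Vee, E.: Time-space trade-off lower bounds for randomized computation of decision problems. Journal of the ACM **50**(2) (2003)
8. Bhattacharyya, S., Madeira, A., Muthukrishnan, S., Ye, T.: How to scalably and accurately skip past streams. In: Proc. ICDE Workshops (2007)
9. Braverman, M., Garg, A., Ma, T., Nguyen, H.L., Woodruff, D.P.: Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In: Proc. STOC (2016)
10. Chen, L., Jin, C., Williams, R.R., Wu, H.: Truly low-space element distinctness and subset sum via pseudorandom hash functions. In: Proc. SODA (2022)
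11. Dinur, I.: Tight time-space lower bounds for finding multiple collision pairs and their applications. In: Proc. EUROCRYPT (2020)
12. Dinur, I., Dunkelman, O., Keller, N., Shamir, A.: Memory-efficient algorithms for finding needles in haystacks. In: Proc. CRYPTO (2016)
13. Hao, Z., Huang, Z., Liu, Q.: On the need for (quantum) memory with short outputs. arXiv:2602.23763 (2026)
14. Jayram, T.S.: Hellinger strikes back: a note on the multi-party information complexity of AND. In: Proc. APPROX-RANDOM (2009)
15. Joux, A., Lucks, S.: Improved generic algorithms for 3-collisions. In: Proc. ASIACRYPT (2009)
16. Jukna, S., Razborov, A.: Neither reading few bits twice nor reading illegally helps much. Discrete Applied Mathematics **85**(3) (1998)
17. Lovett, S., Zhang, J.: Streaming lower bounds and asymmetric set-disjointness. In: Proc. FOCS (2023)
18. Lyu, X., Zhu, W.: Time-space tradeoffs for element distinctness and set intersection via pseudorandomness. In: Proc. SODA (2023)
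19. McGregor, A., Pavan, A., Tirthapura, S., Woodruff, D.P.: Space-efficient estimation of statistics over sub-sampled streams. Algorithmica **74**(2) (2016)
20. Monemizadeh, M., Woodruff, D.P.: 1-pass relative-error $L_p$-sampling with applications. In: Proc. SODA (2010)
21. van Oorschot, P.C., Wiener, M.J.: Parallel collision search with cryptanalytic applications. Journal of Cryptology **12**(1) (1999)
22. Barak, B., Mahmoody-Ghidary, M.: Merkle puzzles are optimal: an $O(n^2)$-query attack on any key exchange from a random oracle. In: Proc. CRYPTO (2009)
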